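# Trading Basis Size for Error in the Discrete Basis Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Discrete Basis Problem asks for the best approximation of a binary $n\times m$ matrix by a Boolean product with $k$ basis vectors. It is NP-hard to tell whether the optimal error is zero. We show that hardness persists when an algorithm may both get a constant fraction of the entries wrong and use many more basis vectors. Unless NP = RP, for every sufficiently small fixed $\varepsilon>0$, no polynomial-time algorithm achieves error $\varepsilon nm$ with $(\ln(1/\varepsilon)-O(\ln\ln(1/\varepsilon)))k$ basis vectors, even if $k$ vectors represent the input exactly. The hard inputs have exact decompositions in which each row uses a bounded number of basis vectors. For inputs with this property, a greedy algorithm achieves error $\varepsilon nm$ with $\lceil(\ln(1/\varepsilon)+1)k\rceil$ vectors in polynomial time. On such inputs, the bound is therefore tight, including its leading constant.

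**Index Terms**—Boolean matrix factorization, Boolean rank, hardness of approximation, greedy algorithms.

## 1 Introduction

A Boolean decomposition describes a binary $n\times m$ matrix $\mathbf C$ by a $k\times m$ matrix $\mathbf B$ of basis vectors and an $n\times k$ usage matrix $\mathbf S$. Each row of the data is approximated by the union of the basis vectors that it uses. The *Discrete Basis Problem* (DBP) is to minimize the number of wrong entries. Miettinen, Mielikäinen, Gionis, Das, and Mannila [1] proved that DBP is NP-hard and that it has no polynomial-time approximation within any factor unless P = NP.

Their proof separates zero errors from one error, with exactly $k$ basis vectors. A user may care about neither distinction. Suppose that the rows are employees, the columns are permissions, and the data were generated from $k$ roles. An analyst might gladly accept $10k$ roles that explain all but a small fraction of the table. The inapproximability theorem does not say whether such an answer is easy to find.

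We prove that, for every fixed $\rho\ge1$, it is NP-hard under randomized reductions to distinguish matrices represented exactly by $k$ basis vectors from matrices on which any $\lceil\rho k\rceil$ basis vectors make more than
$$e^{-\rho}(2\rho)^{-c}\,nm$$
errors. Here $c$ is an absolute constant. Thus, unless NP = RP, no constant-factor enlargement of the basis makes every fixed accuracy attainable in polynomial time. Error $\varepsilon nm$ requires an enlargement by $\ln(1/\varepsilon)-O(\ln\ln(1/\varepsilon))$.

In our exact decompositions, the number of basis vectors used by a row depends only on $\rho$. Whenever this number is bounded, we show that a greedy algorithm attains error $(e^{-\rho}+\delta)nm$ in polynomial time, for any fixed $\delta>0$. For this class of inputs, the rate $e^{-\rho}$ is therefore the right one.

Section 2 defines the problems, and Section 3 discusses earlier work. Section 4 shows how to turn a lower bound for exact covers into one for approximate decompositions. Section 5 proves the hardness theorem, Section 6 gives the algorithm, and Section 7 lists what remains open.

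## 2 Problem Definitions

All matrices are binary. We write $\mathbf S\circ\mathbf B$ for the Boolean product, $|\mathbf C|$ for the number of 1s in $\mathbf C$, and $|\mathbf C-\mathbf C'|$ for the number of entries in which two matrices differ. The *Boolean rank* $r_B(\mathbf C)$ is the least number of basis vectors in an exact decomposition. We let $[q]=\{1,\dots,q\}$.

**Problem 1 (DBP).** *Given an $n\times m$ matrix $\mathbf C$ and a positive integer $k$, find $\mathbf S\in\{0,1\}^{n\times k}$ and $\mathbf B\in\{0,1\}^{k\times m}$ attaining*
$$\operatorname{err}_k(\mathbf C)=\min_{\mathbf S,\mathbf B}|\mathbf C-\mathbf S\circ\mathbf B|.$$

We relax both the size of the basis and the error, and we promise noiseless data. The parameters $\rho\geq1$ and $\varepsilon>0$ are fixed constants.

**Problem 2 ($(\rho,\varepsilon)$-DBP).** *Given an $n\times m$ matrix $\mathbf C$ and a positive integer $k\ge r_B(\mathbf C)$, find a decomposition with at most $\lceil\rho k\rceil$ basis vectors and error at most $\varepsilon nm$.*

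A decomposition is *$r$-sparse* if $|\mathbf S|\le rn$, that is, if the average row uses at most $r$ basis vectors. We never require the output of an algorithm to be sparse.

A *rectangle* is the product of a set of rows and a set of columns. A *tile* is a rectangle, possibly empty, that contains only 1s. An exact decomposition with $k$ basis vectors is the same as a cover of all 1s by $k$ tiles.

## 3 Related Work

Computing the Boolean rank is NP-hard [2]. Simon [3] showed that approximating it is as hard as approximating clique partition. Chalermsook et al. [4] proved hardness within $N^{1-\delta}$ for $N\times N$ matrices, and Chandran et al. [5] showed that a doubly exponential dependence on $k$ is necessary under the Exponential Time Hypothesis. These results concern exact decompositions.

Less is known about additive error. Miettinen [6] proved additive inapproximability of the order of the fourth root of the dimensions. Replacing each entry by a large constant block gives a gap of $(nm)^{1-\delta}$, and it can be combined with the rank gap of [4]. The fraction of wrong entries then still tends to zero polynomially fast. Our rank gap is smaller than that of [4], but it holds when this fraction is a constant. We know of no published hardness result for Problem 2 with constant $\varepsilon$.

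DBP is NP-hard already for $k=1$ [7], [8], but it has approximation schemes for every fixed $k$ [9], [10]. In our results, $k$ is part of the input. Surveys are given in [11], [12].

Our reduction uses several known ideas. The partition systems come from the set cover reductions of Lund and Yannakakis [13] and Feige [14], and we attach them to a two-prover game in the manner of Moshkovitz [15]. Trevisan [16] obtained a threshold of the same form as ours for set cover with bounded set sizes. Removing short cycles by sampling among many copies of each set follows [17], [18]. The square grid of copies that makes auxiliary tiles cheap is adapted from Simon [3].

These ideas give lower bounds for covers by tiles. A DBP solution may also cover 0s, and it pays only once for a 0 that many rectangles cover. The main new step, Lemma 1, deals with this while losing only a factor independent of the size of the partition system. It uses a standard entropy bound on selection bias (cf. [19]).

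Our algorithm follows the greedy scheme of ASSO [1]. Its candidate basis vectors are common neighborhoods, as in dependent random choice [20].

## 4 Exact and Approximate Decompositions

In this section, we start from a matrix that is hard to cover by tiles. We show that random unions of its columns form a matrix that is hard to approximate, even with errors of both kinds.

Let $\mathbf A$ have $M$ columns and $Mw$ rows, with the rows divided into $M$ *blocks* of size $w$. Given a collection of tiles, call a row *incomplete* if one of its 1s lies in no tile. For $0<\mu\le1$, we say that $\mathbf A$ is *$(K,\Delta,\mu)$-resistant* if

1. $K\le M$ and $\Delta\ge10^4$ are integers;
2. each row has at most $\Delta$ 1s, and each column has 1s in at most $\Delta$ blocks; and
3. for every collection of at most $K$ tiles, at least $M/\Delta$ blocks each contain at least $\mu w$ incomplete rows.

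Throughout the section, $\mathbf A$ is such a matrix, and
$$p=\Delta^{-6},\qquad \varepsilon_0=\mu\Delta^{-14}.$$
It will be important that $\varepsilon_0$ is linear in $\mu$ and does not depend on $w$.

### 4.1 One Random Union

**Lemma 1.** *Let $\mathbf y\in\{0,1\}^M$ have independent entries, each equal to 1 with probability $p$. For every $\mathbf S\in\{0,1\}^{Mw\times K}$ and every function $\mathbf b:\{0,1\}^M\to\{0,1\}^K$,*
$$\mathbb E\,|\mathbf A\circ\mathbf y-\mathbf S\circ\mathbf b(\mathbf y)|\ge\varepsilon_0Mw.$$

**Proof.** Suppose that the expectation is smaller. For a row $x$, let $f_x=(\mathbf A\circ\mathbf y)_x$ and $\hat f_x=(\mathbf S\circ\mathbf b(\mathbf y))_x$. Call $x$ *accurate* if $\Pr[f_x\ne\hat f_x]\le\Delta^{-12}$. Fewer than $\mu\Delta^{-2}Mw$ rows are inaccurate. Hence at most $M/\Delta^2$ blocks contain $\mu w$ or more inaccurate rows.

We first record a moment bound. Let $Q$ be a fixed set of rows from distinct blocks, and let $n_j$ of them have a 1 in column $j$. Then $n_j\le\Delta$, $\sum_jn_j\le\Delta|Q|$, and $\sum_{x\in Q}f_x\le\sum_jn_jy_j$. Since $e^u-1\le2u$ on $[0,1]$,
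$$\mathbb E\exp\Big(\frac1\Delta\sum_{x\in Q}f_x\Big)\le\prod_j\Big(1+\frac{2pn_j}{\Delta}\Big)\le e^{2p|Q|}.\tag{1}$$

*Step 1: frequent indices give small tiles.* Call $l\in[K]$ *frequent* if $\Pr[b_l=1]\ge\Delta^{-9}$, and *rare* otherwise. For frequent $l$, let $X_l$ be the set of accurate rows $x$ with $S_{xl}=1$. Let $J_l$ be the set of columns in which every row of $X_l$ has a 1. Then $X_l\times J_l$ is a tile of $\mathbf A$.

Each $X_l$ meets fewer than $\Delta^2$ blocks. Otherwise, choose $\Delta^2$ of its rows from distinct blocks. If $b_l=1$ and all these rows are reconstructed correctly, then all of them have $f_x=1$. This has probability at least $\Delta^{-9}-\Delta^{-10}\ge\Delta^{-10}$. By (1) and Markov's inequality, the probability is at most $e^{2p\Delta^2-\Delta}\le e^{1-\Delta}<\Delta^{-10}$, a contradiction.

As $K\le M$, at most $M/\Delta^2$ blocks meet more than $\Delta^4$ of the sets $X_l$. Apply resistance to the tiles $X_l\times J_l$. Discard these crowded blocks and the blocks with at least $\mu w$ inaccurate rows. At least $M/\Delta-2M/\Delta^2$ blocks remain, and each has an accurate incomplete row. Choose one such row from each, and call the resulting set $Q$. Then
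$$|Q|\ge M/(2\Delta),\tag{2}$$
and every $x\in Q$ lies in at most $\Delta^4$ sets $X_l$.

*Step 2: the rows of $Q$ need rare indices.* Fix $x\in Q$ and a column $j$ such that $A_{xj}=1$ is uncovered. For each frequent $l$ with $x\in X_l$, we have $j\notin J_l$. We can therefore choose $x_l\in X_l$ with $A_{x_lj}=0$.

Consider the event that $y_j=1$ and that $\mathbf y$ vanishes on the supports of all the rows $x_l$. These supports avoid $j$ and contain at most $\Delta^5$ columns in total. The event thus has probability at least $p(1-p\Delta^5)\ge p/2$. The probability that $x$ or some $x_l$ is reconstructed wrongly is at most $(\Delta^4+1)\Delta^{-12}\le p/4$.

So, with probability at least $p/4$, we have $\hat f_x=1$ and $\hat f_{x_l}=0$ for all these $l$. In that case, $b_l=0$ for every frequent $l$ with $S_{xl}=1$. Some rare $l$ must then satisfy $S_{xl}=b_l=1$.

Let $Z$ be the random set of rare indices with $b_l=1$. For a set $z$ of indices, let $Q(z)$ consist of the rows $x\in Q$ with $S_{xl}=1$ for some $l\in z$. We have shown that
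$$\mathbb E|Q(Z)|\ge p|Q|/4.\tag{3}$$

*Step 3: rare indices carry too little information.* For each possible value $z$ of $Z$, put $P(z)=\Pr[Z=z]$ and
$$G_z=\exp\Big(\frac1\Delta\sum_{x\in Q(z)}f_x-2p|Q(z)|\Big).$$
By (1), $\mathbb E\,G_z\le1$. Jensen's inequality gives
$$\mathbb E\ln\big(P(Z)G_Z\big)\le\ln\mathbb E\big[P(Z)G_Z\big]\le\ln\sum_zP(z)\,\mathbb E\,G_z\le0.$$
Thus $\mathbb E\ln G_Z\le H(Z)$, where $H$ is entropy with natural logarithms.

Every row of $Q(Z)$ has $\hat f_x=1$, and the rows of $Q$ are accurate. Hence
$$\mathbb E\sum_{x\in Q(Z)}f_x\ge\mathbb E|Q(Z)|-\Delta^{-12}|Q|.$$
Together with (3), this yields
$$\Delta H(Z)\ge(1-2p\Delta)\,\mathbb E|Q(Z)|-\Delta^{-12}|Q|\ge p|Q|/16.$$
By (2), $H(Z)\ge M/(32\Delta^8)$.

On the other hand, $Z$ is described by at most $M$ bits, each equal to 1 with probability less than $\Delta^{-9}$. Subadditivity of entropy gives $H(Z)\le M\Delta^{-9}(1+9\ln\Delta)$. The two bounds imply $\Delta\le32(1+9\ln\Delta)$, which is false for $\Delta\ge10^4$. □

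### 4.2 Many Random Unions

Set $R=\lceil8\Delta^2/\varepsilon_0^2\rceil$ and $N=RMw$. Let $\mathbf Y$ be an $M\times N$ matrix with independent entries, each equal to 1 with probability $p$. Let $\mathbf C$ be the $N\times N$ matrix obtained by stacking $R$ copies of $\mathbf A\circ\mathbf Y$.

**Lemma 2.** *With probability at least $0.95$, we have $\operatorname{err}_K(\mathbf C)>\varepsilon_0N^2/2$.*

**Proof.** Fix $\mathbf S\in\{0,1\}^{Mw\times K}$, and let $\Phi=\min_{\mathbf B}|\mathbf A\circ\mathbf Y-\mathbf S\circ\mathbf B|$. The minimization separates over the columns, so Lemma 1 gives $\mathbb E\Phi\ge\varepsilon_0MwN$. Changing one entry of $\mathbf Y$ changes $\Phi$ by at most $\Delta w$.

McDiarmid's inequality [21] states that a function of $\ell$ independent variables, each affecting its value by at most $a$, lies at least $t$ below its mean with probability at most $\exp(-2t^2/(\ell a^2))$. Therefore,
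$$\Pr[\Phi\le\varepsilon_0MwN/2]\le\exp\Big(-\frac{\varepsilon_0^2MN}{2\Delta^2}\Big)\le e^{-4M^2w}.$$
There are at most $2^{M^2w}$ choices of $\mathbf S$. Except with probability at most $e^{-3}<0.05$, we thus have $\operatorname{err}_K(\mathbf A\circ\mathbf Y)>\varepsilon_0MwN/2$. Every decomposition of $\mathbf C$ incurs at least this error in each of the $R$ copies. □

## 5 Computational Complexity

This section proves our main result.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every fixed $\rho\ge1$, a randomized polynomial-time reduction maps a 3-CNF formula to an $N\times N$ matrix $\mathbf C$ and a positive integer $k$ such that:*

1. *If the formula is satisfiable, then $\mathbf C$ always has an exact decomposition with $k$ basis vectors in which each row uses at most $(2\rho)^c$ of them.*
2. *If the formula is unsatisfiable, then with probability at least $2/3$,*
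$$\operatorname{err}_{\lceil\rho k\rceil}(\mathbf C)>e^{-\rho}(2\rho)^{-c}N^2.$$

We build a covering instance, turn it into a resistant matrix, and apply Lemma 2. The starting point is the following problem.

**Problem 3 (Label Cover).** *Given a biregular bipartite graph $(U,V,E)$, a label set $\Sigma$, and maps $\pi_{uv}:\Sigma\to\Sigma$ for $uv\in E$, find a labeling $\ell:U\cup V\to\Sigma$ maximizing the fraction of edges with $\pi_{uv}(\ell(u))=\ell(v)$.*

We use the standard consequence of the PCP theorem [22] and parallel repetition [23], in the regular form obtained from [14]. There is an absolute constant $c_0$ such that, for every fixed $\sigma\in(0,1/2]$, 3-SAT reduces in polynomial time to Label Cover with $|\Sigma|\le\sigma^{-c_0}$. Satisfiable formulas give optimum 1, and unsatisfiable formulas give optimum at most $\sigma$. We call these the *yes case* and the *no case*.

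Take
$$q=\lceil\rho\rceil+3,\qquad\sigma=1/(64q^9),\qquad s=|\Sigma|,$$
and define
$$g=qs,\qquad h=32q^2s,\qquad d=160hgq^2,$$
$$L=480h^2g^3q^4,\qquad W=qhd,\qquad\Delta=16qW^2.$$
The integers $s,g,h,d,L,W,\Delta$ are all bounded by a fixed power of $q$, and $\Delta\ge10^4$. Put $\kappa=|U|L$.

### 5.1 A Covering Instance

A *token* is a triple $(u,a,z)\in U\times\Sigma\times[L]$. There are $s\kappa$ tokens.

A random *test* is generated as follows. Choose $v\in V$ uniformly, and choose neighbors $u_1,\dots,u_q$ of $v$ uniformly and independently. The test has $g$ *slots* $(i,a)\in[q]\times\Sigma$. Slot $(i,a)$ holds the token $(u_i,a,z_{i,a})$, where the $z_{i,a}$ are independent and uniform in $[L]$. By biregularity, each $u_i$ is uniform in $U$.

Let $\Omega$ be the set of functions $\omega:\Sigma\to[q]$. The token in slot $(i,a)$ *covers $\omega$ in the test* if
$$\omega(\pi_{u_iv}(a))=i.$$
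A set of tokens *misses* the test if its members leave at least an $e^{-q}$ fraction of $\Omega$ uncovered in it.

**Lemma 3.** *In the yes case, some set of $\kappa$ tokens covers all of $\Omega$ in every test. In the no case, every fixed set $F$ of at most $(q-2)\kappa$ tokens misses a random test with probability at least $1/(2q)$.*

**Proof.** Given a labeling $\ell$ that satisfies all edges, take all tokens $(u,\ell(u),z)$. In any test, $\omega$ is covered from slot $(i,\ell(u_i))$, where $i=\omega(\ell(v))$.

Now consider the no case. Let $\psi_{u,a}$ be the fraction of $z\in[L]$ with $(u,a,z)\in F$, and let $\psi_u=\sum_a\psi_{u,a}$. The average of $\psi_u$ is at most $q-2$. Call a slot *marked* if its token is in $F$. The expected number of marked slots is at most $q(q-2)$. By Markov's inequality, fewer than $q(q-1)$ slots are marked with probability at least $1/q$.

Call $u$ *light* if $\psi_u\le4q^3$. The probability that some $u_i$ is not light is at most $1/(4q)$.

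A *collision* is a pair of marked slots $(i,a)$ and $(i',a')$ with $i\ne i'$ and $\pi_{u_iv}(a)=\pi_{u_{i'}v}(a')$. To bound collisions, choose for each $u$ a distribution $\nu_u$ on $\Sigma$, with $\nu_u(a)\ge\psi_{u,a}/(4q^3)$ whenever $u$ is light. Label each $u$ according to $\nu_u$. Label each $v$ by choosing a random neighbor $u'$, drawing a fresh label from $\nu_{u'}$, and applying $\pi_{u'v}$. The expected fraction of satisfied edges is
$$\mathbb E_{v,u,u'}\sum_{a,a':\ \pi_{uv}(a)=\pi_{u'v}(a')}\nu_u(a)\nu_{u'}(a')\le\sigma,$$
where $u$ and $u'$ are independent neighbors of a uniform $v$. For fixed $i\ne i'$, the probability that $u_i$ and $u_{i'}$ are light and their slots collide is therefore at most $16q^6\sigma$. The sum over all pairs is at most $16q^8\sigma=1/(4q)$.

Hence, with probability at least $1/(2q)$, there are fewer than $q(q-1)$ marked slots and no collision. Being uncovered then forbids one value in each of fewer than $q(q-1)$ coordinates of $\omega$. The uncovered fraction is at least $(1-1/q)^{q(q-1)}\ge e^{-q}$. □

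Sample $h\kappa$ tests independently, treating repeated outcomes as different tests. Two different tests are *adjacent* if they hold a common token. Simultaneously delete every test that

- (i) holds some token twice;
- (ii) is adjacent to more than $d$ tests;
- (iii) shares two distinct tokens with another test; or
- (iv) is one of three tests whose three pairs share three distinct tokens, one for each pair.

Let $T$ be the set of remaining tests. Two adjacent tests of $T$ have a unique *shared token*.

**Lemma 4.** *Any two or more pairwise adjacent tests of $T$ hold a common token. In the no case, with probability at least $0.89$, every set of at most $(q-2)\kappa$ tokens misses at least $h\kappa/(8q)$ tests of $T$.*

**Proof.** Let $t$ and $t'$ share $\theta$, and let $t''$ be adjacent to both. By (iv), two of the three shared tokens coincide, so all three tests hold that token. By (iii), it is $\theta$. This proves the first claim.

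For the second claim, Lemma 3 and the Chernoff bound show that a fixed set misses fewer than $h\kappa/(4q)$ sampled tests with probability at most $e^{-h\kappa/(16q)}=e^{-2qs\kappa}$. A union bound over at most $2^{s\kappa}$ sets gives failure probability below $0.01$.

It remains to bound the deletions. A random test holds a given token with probability at most $q/\kappa$. It holds two given distinct tokens with probability at most $q^2/(\kappa L)$. Indeed, there are at most $q^2$ choices of two distinct slots with the right labels, the first slot matches with probability $1/\kappa$, and the last coordinate of the second matches independently with probability $1/L$.

A given test thus has at most $hgq$ adjacent tests in expectation. The probabilities that it satisfies (i), (ii), (iii), and (iv) are at most
$$\frac{g^2}{L},\qquad\frac{hgq}{d},\qquad\frac{hg^2q^2}{L},\qquad hgq\cdot\frac{hg^2q^2}{L},$$
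respectively. For the last bound, first choose an adjacent test, and then a third test holding distinct tokens from the first two.

The four bounds sum to at most $1/(80q)$. By Markov's inequality, more than $h\kappa/(8q)$ tests are deleted with probability at most $0.1$. □

### 5.2 A Resistant Matrix

Order $T$ arbitrarily. The matrix $\mathbf A$ has a column for each $(t,\alpha,\beta)\in T\times[W]\times[W]$. For each column, it has a block of rows $(t,\alpha,\beta,\omega)$, where $\omega\in\Omega$. Thus $M=|T|W^2$ and $w=|\Omega|$. We call $(\alpha,\beta)$ the *layer* of the block.

Row $(t,\alpha,\beta,\omega)$ has a 1 in column $(t,\alpha,\beta)$, and we call this entry its *pivot*. It has a 1 in another column $(t',\alpha',\beta')$ exactly when both of the following hold:

- $t$ and $t'$ are adjacent, and their shared token covers $\omega$ in $t$;
- either $t<t'$ and $\alpha=\alpha'$, or $t>t'$ and $\beta=\beta'$.

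Set
$$k=\kappa W^2+h\kappa dW=(1+1/q)\kappa W^2,\qquad K=(q-2)\kappa W^2.$$
Then
$$\lceil\rho k\rceil\le(q-3)k\le K.\tag{4}$$

**Lemma 5.** *In the yes case, the 1s of $\mathbf A$ can be covered by $k$ tiles, with each row in at most $g+d$ of them. In the no case, $\mathbf A$ is $(K,\Delta,e^{-q})$-resistant whenever the event in Lemma 4 holds.*

**Proof.** Consider the yes case. For adjacent $t<t'$ and each $\alpha$, take the rows $(t,\alpha,\beta,\omega)$ for which the shared token covers $\omega$ in $t$, with $\beta$ arbitrary. Together with all columns $(t',\alpha,\beta')$, they form a tile. For $t>t'$, do the same with the two coordinates exchanged. These at most $h\kappa dW$ tiles cover all 1s other than pivots, and each row lies in at most $d$ of them.

Next, take the $\kappa$ tokens of Lemma 3. For each such token $\theta$ and each layer, form
$$\{(t,\alpha,\beta,\omega):\theta\text{ covers }\omega\text{ in }t\}\times\{(t',\alpha,\beta):t'\text{ holds }\theta\}.$$
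These $\kappa W^2$ rectangles are tiles, and they cover every pivot. Each row lies in at most $g$ of them.

Now consider the no case. Each row has at most $1+dW\le\Delta$ 1s, and each column has 1s in at most $1+dW$ blocks. The event in Lemma 4 implies $|T|\ge h\kappa/(8q)\ge q\kappa$, so $K\le M$.

Fix at most $K$ tiles. Say that a tile *serves* a block if it covers a pivot of that block. Suppose that a tile serves different blocks $(t,\alpha,\beta)$ and $(t',\alpha',\beta')$. It then contains a row of each block and both corresponding columns. The two cross entries are 1s, so $t$ and $t'$ are adjacent. One cross entry forces $\alpha=\alpha'$, and the other forces $\beta=\beta'$.

Every tile therefore serves blocks in at most one layer. If it serves two or more blocks, their tests hold a common token $\theta$ by Lemma 4. Moreover, whenever this tile covers the pivot of a row $(t,\alpha,\beta,\omega)$, the entry of that row in the column of another served block shows that $\theta$ covers $\omega$ in $t$.

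Choose a layer served by at most $K/W^2=(q-2)\kappa$ tiles. Let $F$ consist of the common tokens of those tiles that serve at least two blocks there. The set $F$ misses at least $h\kappa/(8q)$ tests. At most $(q-2)\kappa\le h\kappa/(16q)$ of the corresponding blocks in this layer are served by a tile that serves no other block. In each remaining block, at least an $e^{-q}$ fraction of the pivots is uncovered. The number of these blocks is at least $h\kappa/(16q)\ge M/\Delta$. □

### 5.3 Completing the Reduction

**Proof of Theorem 1.** Construct $\mathbf A$, form $\mathbf C$ as in Section 4.2 with $\mu=e^{-q}$, and output $(\mathbf C,k)$. If $T$ is empty, output instead a $1\times1$ zero matrix and $k=1$. For fixed $\rho$, the numbers $w$ and $R$ are constants and $N=O(|U|)$, so the construction takes polynomial time.

In the yes case, Lemma 5 gives $\mathbf A=\mathbf S\circ\mathbf B$, and hence $\mathbf A\circ\mathbf Y=\mathbf S\circ(\mathbf B\circ\mathbf Y)$. Stacking copies of $\mathbf S$ gives an exact decomposition of $\mathbf C$ with $k$ basis vectors. Each row uses at most $g+d$ of them.

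In the no case, Lemmas 2, 4, and 5 and inequality (4) show that, with probability at least $0.84$,
$$\operatorname{err}_{\lceil\rho k\rceil}(\mathbf C)\ge\operatorname{err}_K(\mathbf C)>\tfrac12e^{-q}\Delta^{-14}N^2.$$
The slack between $0.84$ and $2/3$ absorbs the error of simulating the random choices with fair coins.

Finally, $q\le\rho+4\le(2\rho)^3$, and both $g+d$ and $\Delta$ are bounded by a fixed power of $q$. A sufficiently large absolute constant $c$ gives both claims. □

**Corollary 1.** *Let $\varepsilon>0$ be a sufficiently small constant, let $\lambda=\ln(1/\varepsilon)$, and let*
$$\rho=\lambda-c\ln(2\lambda).$$
*Unless NP = RP, no randomized polynomial-time algorithm solves $(\rho,\varepsilon)$-DBP with probability at least $2/3$. This holds even for square inputs that have an exact $(2\lambda)^c$-sparse decomposition with $k$ basis vectors.*

**Proof.** For small $\varepsilon$, we have $1\le\rho\le\lambda$, and so $e^{-\rho}(2\rho)^{-c}=\varepsilon(\lambda/\rho)^c\ge\varepsilon$. Run the algorithm on the output of Theorem 1, stopping it at its time bound. Accept if it returns a decomposition of the required size and error. This decides 3-SAT with bounded error. Thus NP ⊆ BPP, which implies NP = RP. □

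## 6 The Algorithm

We now show that Corollary 1 is nearly tight for inputs with sparse decompositions. Algorithm 1 builds a list of candidate basis vectors and selects among them greedily. It differs from ASSO [1] in two ways: its candidates are intersections of rows, and it charges for a 0 every time that the 0 is covered.

**Algorithm 1** Greedy selection from row intersections.

**Input:** A matrix $\mathbf C\in\{0,1\}^{n\times m}$, a positive integer $k$, and parameters $\rho,r\ge1$ and $\delta\in(0,1)$.

**Output:** A decomposition with $\lceil\rho k\rceil$ basis vectors.

1. Set $\xi=\lceil2/\delta\rceil$ and $\tau=\lceil\xi^2r\rceil$.
2. For every sequence of $\tau$ rows, record the intersection of their supports as a candidate column set.
3. Repeat $\lceil\rho k\rceil$ times: among all rectangles whose column set is a candidate, select one that maximizes
$$\text{profit}=(\text{number of its 1s not yet covered})-\xi\cdot(\text{number of its 0s}).$$
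4. Return the decomposition formed by the selected rectangles.

For a given candidate, the best rectangle consists of the rows that contribute positive profit. The running time is therefore $O(\rho k\tau n^{\tau+1}m)$.

**Theorem 2.** *Fix $\rho,r\ge1$ and $\delta\in(0,1)$. If $\mathbf C$ has an exact $r$-sparse decomposition with $k$ basis vectors, then Algorithm 1 returns a decomposition with error at most $e^{-\rho}|\mathbf C|+\delta nm$, in time polynomial in $n$, $m$, and $k$.*

**Proof.** Let $X_l\times J_l$, $l\in[k]$, be the tiles of the exact decomposition, so that $\sum_l|X_l|\le rn$. For nonempty $X_l$, intersect the supports of $\tau$ independent uniform rows of $X_l$. The result contains $J_l$. A column that is 0 in a fraction $\phi$ of the rows of $X_l$ survives with probability $(1-\phi)^\tau$, and $\phi(1-\phi)^\tau\le1/\tau$. Hence some candidate $J_l'\supseteq J_l$ gives a rectangle $X_l\times J_l'$ with at most $|X_l|m/\tau$ 0s. For empty $X_l$, take any candidate.

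These $k$ rectangles cover all 1s. They contain at most $rnm/\tau\le nm/\xi^2$ 0s, counted with multiplicity. Let $u_i$ be the number of uncovered 1s after $i$ rounds. The profits of the $k$ rectangles then sum to at least $u_i-nm/\xi$. The selected rectangle has at least their average profit, and it covers at least that many new 1s. Thus
$$u_{i+1}-nm/\xi\le(1-1/k)(u_i-nm/\xi).$$
At the end, at most $e^{-\rho}|\mathbf C|+nm/\xi$ 1s are uncovered.

Every selected rectangle has nonnegative profit, since the empty row set is allowed. The number of covered 0s is therefore at most $|\mathbf C|/\xi\le nm/\xi$. Adding the two kinds of error proves the theorem. □

Taking $\rho=\ln(1/\varepsilon)+1$ and $\delta=\varepsilon/2$ gives the counterpart of Corollary 1.

**Corollary 2.** *For every fixed $r\ge1$ and $\varepsilon\in(0,1)$, the problem $(\ln(1/\varepsilon)+1,\varepsilon)$-DBP can be solved in deterministic polynomial time on inputs that have an exact $r$-sparse decomposition with $k$ basis vectors.*

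## 7 Discussion and Conclusions

We have shown that the hardness of DBP does not depend on insisting on an exact answer or on exactly $k$ basis vectors. Unless NP = RP, reaching error $\varepsilon nm$ in polynomial time, for small fixed $\varepsilon$, requires enlarging the basis by a factor of $\ln(1/\varepsilon)-O(\ln\ln(1/\varepsilon))$, even for noiseless data. For inputs with exact $r$-sparse decompositions, where $r\ge(2\ln(1/\varepsilon))^c$ is fixed, this determines the best factor up to an additive $O(\ln\ln(1/\varepsilon))$.

Three questions remain. First, the lower bound applies to general inputs, but the upper bound needs sparsity, and general inputs may be harder. Second, our reduction is randomized, and we do not know whether P ≠ NP suffices. Third, the factor $(2\rho)^{-c}$ in Theorem 1 is very small, so the best attainable error for a particular $\rho$, such as $\rho=1$, is still open.
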